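\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb R}
\newcommand{\nn}{\mathbb N}
\newcommand{\cc}{\mathbb C}
\newcommand{\xin}{X^{\mathrm{in}}}
\newcommand{\pos}{\mathrm{Pos}^{s}_\nu}
\newcommand{\klyap}{\mathbf K^{\mathrm{lyap}}_\nu}
\newcommand{\kdiag}{\mathbf K^{\mathrm{diag}}_\nu}
\newcommand{\kfirst}{\mathbf K_\nu}
\newcommand{\lyap}{\mathcal L_A}
\newcommand{\ptset}{\mathcal L(A,Q)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\topt}[1]{t_Q^*(#1)}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Idd}{\operatorname{Id}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Rank Formula for Quadratic Maximization\\ over Reachable Values of Stable Affine Systems}
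\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Adj\'e's theorem on the maximization of a quadratic function over the reachable values of a stable discrete-time affine system. The theorem turns a quadratic Lyapunov function into an explicit number of quadratic programs that suffice to find the maximum. We read its five statements off a single chain of implications. The proof uses no auxiliary lemma and no case distinction, and it needs no nondegeneracy assumption on the objective or on the initial set. We then shorten the proofs of the companion theorems, on the minimization of this number and on diagonalizable systems. In particular, a rescaling replaces the matrix inequalities previously used to reduce the minimization to a compact semidefinite program.
\end{abstract}

\section{Introduction}

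In this paper, we consider the largest value that a quadratic function takes along the trajectories of a stable affine system started in a given polytope. This value measures the peak of a transient, and it decides whether the trajectories stay in a prescribed ellipsoid. Each time step contributes one quadratic program, so an exact method must know when to stop.

Adj\'e gave a stopping rank first for diagonalizable dynamics~\cite{diag}, and then for general stable dynamics~\cite{source}. The main theorem of the latter paper, \cite[Th.~3]{source}, is restated below as Theorem~\ref{main}. It attaches an explicit integer to a positive optimal value of one of the programs and to a quadratic Lyapunov function, and it establishes five properties of this integer.

The closest later work is also due to Adj\'e. The paper~\cite{seq} treats abstract real sequences dominated by an increasing function of a geometric sequence, and its Proposition~2 proves the first three properties in that setting, one at a time. All five are collected in~\cite[Prop.~6]{kl}. In these propositions the domination is a hypothesis, which must still be verified for affine systems. Stopping ranks also have a long history in the study of invariant sets, see Gilbert and Tan~\cite{gt}. In that context, Ahmadi and G\"unl\"uk~\cite[Th.~2.7]{ag} and Ossareh and Kolmanovsky~\cite{ok} obtain explicit ranks from shrinking Lyapunov ellipsoids.

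Our contribution is a simpler proof. The formula and the domination behind it belong to~\cite{source}. No proof can avoid that domination, because the theorem implies it (Remark~\ref{needed}). What we remove is the apparatus around it. The earlier arguments begin by determining the sign of a logarithm, to show that the formula is a natural integer, and then prove each property separately. We proceed in the opposite order. We prove the stopping property first, for an integer whose sign is not yet known, and the other properties come out of the same line.

Section~\ref{background} states the problem and describes the earlier proof. Section~\ref{key} proves the main theorem. Sections~\ref{minimization} and~\ref{diagonal} prove the three remaining theorems of~\cite{source}, and Section~\ref{conclusion} concludes. No result of the cited papers is used in the proofs.

\section{Background}
\label{background}

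\subsection{Problem Formulation}

The data are a real $d\times d$ matrix $A$, a real symmetric $d\times d$ matrix $Q$, a vector $q\in\rr^d$ and a nonempty compact set $\xin\subset\rr^d$, for instance a polytope. We write $\nn=\{0,1,2,\ldots\}$ and $\rho(A)$ for the spectral radius of $A$.

\begin{assumption}
Throughout the paper, $A\neq0$ and $\rho(A)<1$.
\end{assumption}

The optimal value at step $k$ of the system $x_{k+1}=Ax_k$, $x_0\in\xin$, is
\[
\nu_k:=\max\left\{y^\intercal Qy+q^\intercal y : y\in A^k(\xin)\right\},
\]
and we want to compute $\sup_{k\in\nn}\nu_k$. We set $\pos:=\{k\in\nn:\nu_k>0\}$. We denote by $\kfirst$ the least $K$ such that $\max_{j\leq K}\nu_j\geq\sup_{j>K}\nu_j$, with $\kfirst=+\infty$ if there is none. This inequality says that $\{0,\ldots,K\}$ contains a maximizer of $\nu$, so $\kfirst$ is the first maximizer.

\subsection{Reduction of Affine Systems}

As in~\cite{source}, an affine system $x_{k+1}=Ax_k+b$ is handled by moving the origin to its equilibrium $\tilde b=(\Idd-A)^{-1}b$. The dynamics becomes linear, $\xin$ becomes $\xin-\tilde b$, the vector $q$ becomes $q+2Q\tilde b$, and the objective changes by an additive constant. All the theorems are therefore stated for linear systems.

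\subsection{The Previous Proof}

The proof in~\cite{source} has the following steps. Degenerate objectives and initial sets are excluded. A function $H_{P,t}$ is defined by two branches, $t=0$ and $t>0$, and each branch is inverted (Prop.~6 there). The domination of $\nu_k$ is proved in four cases, according to whether $k$ and $t$ vanish (Prop.~7). A boundary case is solved apart (Cor.~1) and then ruled out by an additional hypothesis, called Assumption~(A). The five properties are finally proved by five arguments. In~\cite[Prop.~2]{seq} the boundary case is admitted, but it is still discussed separately.

\subsection{Running Example}

We illustrate the formula on one member of the nondiagonalizable family studied in~\cite{source}:
\[
A=\frac12\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad q=0,\qquad \xin=[-1,1]^2 .
\]
The first coordinate of $A^kx$ is $2^{-k}(x_1+kx_2)$, so $\nu_k=4^{-k}(1+k)^2$.

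\section{A Direct Proof of the Key Formula}
\label{key}

\subsection{Notation from Linear Algebra}

This subsection contains only the definitions needed to state the theorem. For Hermitian matrices, $\succ$ and $\succeq$ denote the definite and semidefinite orders. Let
\[
\lyap:=\{P\in\cc^{d\times d}: P\succ0,\ P-A^\intercal PA\succ0\},\qquad
\ptset:=\{(P,t)\in\lyap\times\rr_+ : tP\succeq Q\}.
\]
For $P\succ0$, we equip $\cc^d$ with the norm $\norm{x}_P:=\sqrt{x^*Px}$ and we put
\[
\norm{A}_P:=\max_{\norm{x}_P=1}\norm{Ax}_P,\qquad
\norm{q}_P^*:=\max_{\norm{x}_P=1}|q^\intercal x|,\qquad
\mu(P):=\max_{x\in\xin}\norm{x}_P^2 .
\]
For $(P,t)\in\ptset$, we consider on $\rr_+$ the polynomial
\begin{equation}
\label{defH}
H_{P,t}(s):=t\,\mu(P)\,s^2+\norm{q}_P^*\sqrt{\mu(P)}\,s .
\end{equation}
This is the function of~\cite{source}: its branch $t=0$ is the linear term of~\eqref{defH}, and its branch $t>0$ is~\eqref{defH} with the square completed. For $k\in\pos$, the rank formula is
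\begin{equation}
\label{defK}
\klyap(k,P,t):=\left\lfloor\frac{\ln H_{P,t}^{-1}(\nu_k)}{\ln\norm{A}_P}\right\rfloor+1 .
\end{equation}

\subsection{The Rank Formula}

\begin{theorem}[Th.~3 of~\cite{source}]
\label{main}
For every $k\in\pos$ and every $(P,t)\in\ptset$:
\begin{enumerate}
\item formula~\eqref{defK} makes sense and defines an element of $\nn$;
\item $\klyap(k,P,t)=\min\{j\in\nn:H_{P,t}(\norm{A}_P^j)<\nu_k\}=\min\{j\in\nn:\norm{A}_P^j<H_{P,t}^{-1}(\nu_k)\}$;
\item $\klyap(k,P,t)\geq k+1$;
\item $\nu_j<\nu_k$ whenever $j\geq\klyap(k,P,t)$;
\item $\klyap(k,P,t)\leq\klyap(j,P,t)$ whenever $0<\nu_j\leq\nu_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $H=H_{P,t}$ and $\theta=\norm{A}_P$. We have $0<\theta<1$, since $A\neq0$ and $A^\intercal PA\prec P$. For $j\in\nn$, every $y\in A^j(\xin)$ satisfies $\norm{y}_P\leq\theta^j\sqrt{\mu(P)}$. Taking for $y$ a maximizer, we get
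\begin{equation}
\label{dom}
\nu_j=y^\intercal Qy+q^\intercal y\leq t\norm{y}_P^2+\norm{q}_P^*\norm{y}_P\leq H(\theta^j).
\end{equation}
As $\nu_k>0$, the two nonnegative coefficients of $H$ are not both zero. Thus $H$ is an increasing bijection of $\rr_+$, and~\eqref{defK} defines some $K\in\mathbb Z$. For every $j\in\nn$,
\begin{equation}
\label{chain}
j\geq K
\iff j>\frac{\ln H^{-1}(\nu_k)}{\ln\theta}
\iff \theta^j<H^{-1}(\nu_k)
\iff H(\theta^j)<\nu_k
\ \overset{\eqref{dom}}{\Longrightarrow}\ \nu_j<\nu_k .
\end{equation}
The two ends of the chain give ({\itshape4}). The right end is false for $j=k$, so $K>k$, which gives ({\itshape3}) and ({\itshape1}). The equivalences now give ({\itshape2}). The sets in ({\itshape2}) grow with $\nu_k$, which gives ({\itshape5}).
\end{proof}

The first equivalence in~\eqref{chain} is the textbook rule that an integer exceeds $\lfloor x\rfloor$ exactly when it exceeds $x$, see~\cite[Section~3.1]{gkp}.

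\begin{remark}
Theorem~3 of~\cite{source} is stated under four more hypotheses: $\rho(A)>0$; $\xin\neq\{0\}$; $q\neq0$ if $Q\preceq0$; and Assumption~(A), which requires $\nu_0<H_{P,t}(1)$ for all $(P,t)\in\ptset$. The first is weakened here to $A\neq0$. The next two ensure that $H_{P,t}\neq0$, which we get from~\eqref{dom}. The last one fixes the sign of $\ln H_{P,t}^{-1}(\nu_k)$, which plays no part in~\eqref{chain}.
\end{remark}

\begin{remark}
\label{needed}
Statements 2 and 3 imply $\nu_k\leq H_{P,t}(\norm{A}_P^k)$ when $\nu_k>0$, and this inequality is trivial when $\nu_k\leq0$. Hence every proof of the theorem proves the domination~\eqref{dom}. Our proof uses no other estimate on $\nu$.
\end{remark}

\begin{example}
In the running example, take $P=\operatorname{diag}(1,2)$ and $t=1$. The identity
\[
\tfrac12\norm{x}_P^2-\norm{Ax}_P^2=\tfrac14|x_1-x_2|^2
\]
shows that $P\in\lyap$ and $\norm{A}_P^2=1/2$. Moreover $P\succeq Q$ and $\mu(P)=3$, so $H_{P,1}(\norm{A}_P^j)=3\cdot2^{-j}$. This falls below $\nu_0=1$ for the first time at $j=2$. Therefore $\klyap(0,P,1)=2$, and the optimal value is $\max\{\nu_0,\nu_1\}=1$. Since $\nu_1=\nu_0$, no smaller integer satisfies statement~4.
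\qed
\end{example}

\section{On the Minimization of the Key Formula}
\label{minimization}

\subsection{The Smallest Rank}

For $P\succ0$, the inequality $tP\succeq Q$ means that $t\geq x^*Qx/x^*Px$ for all $x\neq0$. The least nonnegative $t$ that satisfies it is therefore
\[
\topt{P}:=\max\left\{0,\ \max_{x\neq0}\frac{x^*Qx}{x^*Px}\right\}
=\max\left\{0,\ \lmax(P^{-1/2}QP^{-1/2})\right\}.
\]
Since $\rho(A)<1$, the series $P=\sum_{j\geq0}(A^\intercal)^jA^j$ converges, and $P-A^\intercal PA=\Idd$. Thus $\lyap$ and $\ptset$ are nonempty. A nonempty subset of $\nn$ has a least element, so for $k\in\pos$ we may define
\[
\klyap(k):=\min_{(P,t)\in\ptset}\klyap(k,P,t).
\]

\begin{theorem}[Th.~4 of~\cite{source}]
\label{min}
For every $k\in\pos$:
\begin{enumerate}
\item for each $P\in\lyap$, the integer $\klyap(k,P,t)$ is nondecreasing in $t\geq\topt{P}$;
\item $\klyap(k)=\min_{P\in\lyap}\klyap(k,P,\topt{P})$;
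\item $\kfirst<\klyap(k)$;
\item $\klyap(\kfirst)=\min_{j\in\pos}\klyap(j)$;
\item $\sup_{j\in\nn}\nu_j=\max\{\nu_j:j<\klyap(\kfirst)\}=\max\{\nu_j:j<\klyap(k)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{defH}, $H_{P,t}$ is nondecreasing in $t$, so the sets in Theorem~\ref{main}(2) shrink as $t$ grows. This gives ({\itshape1}) and ({\itshape2}).

Apply Theorem~\ref{main}(4) to a pair $(P,t)$ that attains $\klyap(k)$. All the terms from rank $\klyap(k)$ on are less than $\nu_k$. Hence $\nu$ has a maximizer, and every maximizer is less than $\klyap(k)$. Since $\nu_{\kfirst}\geq\nu_k>0$, the same holds with $\kfirst$ in place of $k$. This gives ({\itshape3}) and ({\itshape5}).

Finally, Theorem~\ref{main}(5) yields $\klyap(\kfirst,P,t)\leq\klyap(j,P,t)$ for all $j\in\pos$. Minimizing over $(P,t)$ gives ({\itshape4}).
\end{proof}

\subsection{Compact Semidefinite Programs}

Fix $k\in\pos$. For $P\in\lyap$, let
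\[
G_k(P):=\frac{\ln H_{P,\topt{P}}^{-1}(\nu_k)}{\ln\norm{A}_P},
\qquad\text{so that}\qquad
\klyap(k,P,\topt{P})=\lfloor G_k(P)\rfloor+1 .
\]
The cone $\lyap$ is not closed. For this reason, \cite{source} introduces for $\alpha,\beta>0$ the program
\begin{equation}
\label{sdp}
\text{minimize } G_k \text{ over }\quad
C_{\alpha,\beta}:=\{P: 0\preceq P\preceq\beta\Idd,\ P-A^\intercal PA\succeq\alpha\Idd\}.
\end{equation}
Its study there (Props.~10--15 and Lemmas~4--5) involves a bound on solutions of the Lyapunov equation, Weyl's inequalities and perturbation bounds for inverses and eigenvalues. None of these is needed for the following theorem. We keep two observations from~\cite{source}: an integer-valued minimum is attained, and $G_k$ is invariant under scaling. It is enough to apply the scaling directly to a minimizer.

\begin{theorem}[Th.~5 and Cor.~2 of~\cite{source}]
\label{thsdp}
If $C_{\alpha,\beta}\neq\emptyset$, then:
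\begin{enumerate}
\item Problem~\eqref{sdp} has an optimal solution $P^{\alpha,\beta}$;
\item if $0<\varepsilon<\lfloor G_k(P^{\alpha,\beta})\rfloor+1-G_k(P^{\alpha,\beta})$, every $\varepsilon$-optimal solution $P$ satisfies $\lfloor G_k(P)\rfloor=\lfloor G_k(P^{\alpha,\beta})\rfloor$.
\end{enumerate}
Furthermore, for every $\beta>0$:
\begin{enumerate}
\setcounter{enumi}{2}
\item for all sufficiently small $\alpha>0$, we have $C_{\alpha,\beta}\neq\emptyset$ and $\lfloor G_k(P^{\alpha,\beta})\rfloor+1=\klyap(k)$;
\item $G_k(P^{\alpha,\beta})$ tends to $\inf_{\lyap}G_k$ as $\alpha\downarrow0$.
\end{enumerate}
\end{theorem}

In~\cite{source}, the third statement is asserted for some $\alpha$ in an explicit interval $(0,a(\beta)]$. This follows from our form, since that interval contains arbitrarily small $\alpha$.

\begin{proof}
Write $H_{P,\topt{P}}(s)=us^2+vs$, where $u=\topt{P}\mu(P)$ and $v=\norm{q}_P^*\sqrt{\mu(P)}$. We saw in the proof of Theorem~\ref{main} that $(u,v)\neq(0,0)$.

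\noindent({\itshape1}) Each of $\norm{A}_P$, $\norm{q}_P^*$, $\topt{P}$ and $\mu(P)$ is the maximum in $x$ of a continuous function of $(P,x)$ over a fixed compact set. For the first three, this set is the Euclidean unit sphere and the functions are $\norm{Ax}_P/\norm{x}_P$, $|q^\intercal x|/\norm{x}_P$ and $\max\{0,x^*Qx\}/\norm{x}_P^2$. Hence these four quantities are continuous on $\lyap$. So are
\[
H_{P,\topt{P}}^{-1}(\nu_k)=\frac{2\nu_k}{v+\sqrt{v^2+4u\nu_k}}
\]
and $G_k$. The set $C_{\alpha,\beta}$ is closed and bounded. It lies in $\lyap$, because its elements satisfy $P\succeq P-A^\intercal PA\succeq\alpha\Idd$. Thus $G_k$ attains its minimum on it.

\noindent({\itshape2}) We have $G_k(P^{\alpha,\beta})\leq G_k(P)\leq G_k(P^{\alpha,\beta})+\varepsilon<\lfloor G_k(P^{\alpha,\beta})\rfloor+1$.

\noindent({\itshape3})--({\itshape4}) Replacing $P$ by $cP$, with $c>0$, multiplies $\mu(P)$, $\topt{P}$ and $\norm{q}_P^*$ by $c$, $c^{-1}$ and $c^{-1/2}$ respectively. It leaves $u$, $v$ and $\norm{A}_P$ unchanged, and hence also $G_k(P)$. Given $P\in\lyap$, put $P'=\beta P/\lmax(P)$. Then $P'\in C_{\alpha,\beta}$ as soon as $\alpha$ is at most the positive number $\lmin(P'-A^\intercal P'A)$. For all such $\alpha$,
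\[
\inf_{\lyap}G_k\leq G_k(P^{\alpha,\beta})\leq G_k(P')=G_k(P).
\]
As $P$ is arbitrary, this gives ({\itshape4}). Choosing for $P$ a minimizer in Theorem~\ref{min}(2) gives $\lfloor G_k(P^{\alpha,\beta})\rfloor+1\leq\klyap(k)$. The reverse inequality holds by definition of $\klyap(k)$, and ({\itshape3}) follows.
\end{proof}

\section{Recovering the Diagonalizable Case}
\label{diagonal}

Suppose that $A=UDU^{-1}$ with $D$ diagonal, and set $W:=(UU^*)^{-1}$ and $\lambda:=\lmax(U^*QU)$. When $\lambda\neq0$, the rank of~\cite{diag} is defined for $k\in\pos$ by
\[
\kdiag(k,U):=\left\lfloor\frac{1}{\ln\rho(A)}\ln\frac{\sqrt{\nu_k+V^2}-V}{\sqrt{|\lambda|\mu(W)}}\right\rfloor+1,
\qquad\text{where } V:=\frac{\norm{U^*q}_2}{2\sqrt{|\lambda|}} .
\]

\begin{theorem}[Th.~6 of~\cite{source}]
The matrix $W$ belongs to $\lyap$ and, for every $k\in\pos$,
\[
\klyap(k,W,\topt{W})=\left\lfloor\frac{\ln H_{W,\topt{W}}^{-1}(\nu_k)}{\ln\rho(A)}\right\rfloor+1 .
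\]
If $\lambda\neq0$, this integer is at most $\kdiag(k,U)$.
\end{theorem}

\begin{proof}
Since $\norm{Uz}_W=\norm{z}_2$, the substitution $x=Uz$ in the definitions gives
\[
\norm{A}_W=\norm{D}_2=\rho(A)<1,\qquad \norm{q}_W^*=\norm{U^*q}_2,\qquad \topt{W}=\max\{0,\lambda\}.
\]
The first relation proves that $W\in\lyap$, as well as the stated equality. If $\lambda\neq0$, the second one shows that $H_{W,|\lambda|}(s)=\bigl(\sqrt{|\lambda|\mu(W)}\,s+V\bigr)^2-V^2$, so $\kdiag(k,U)=\klyap(k,W,|\lambda|)$. As $\topt{W}\leq|\lambda|$, Theorem~\ref{min}(1) gives the inequality.
\end{proof}

\section{Conclusion and Future Works}
\label{conclusion}

The main theorem of~\cite{source} reduces to the estimate~\eqref{dom} and the chain~\eqref{chain}. Its companion theorems need in addition only compactness, a rescaling and a change of basis. The ranks are exactly those of~\cite{source}, so the algorithm and the experiments of that paper are unaffected.

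Two questions raised in~\cite{source} are not settled here. We do not decide whether $\nu$ has a positive term. Also, the threshold on $\alpha$ in Theorem~\ref{thsdp} depends on a minimizer that is not known in advance, and an implementation would need a threshold computed from the data alone.

\end{document}
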